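# Unconstrained CCA without Eigengaps: Exact Landscapes and Sharp Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods in multiview and self-supervised learning solve a Generalized Eigenvalue Problem (GEP) by minimizing an unconstrained loss. Chapman et al. (2024) proved that their Eckart–Young loss characterizes the top-$K$ subspace and has no spurious local minima. Their quantitative version needs a positive semidefinite target with $\lambda_K\ge15\lambda_{K+1}$. We strengthen both statements. First, we determine all local minima for any penalty that depends differentiably on the covariance spectrum and arbitrarily on the component variances. When the penalty is convex, none is spurious. Second, for the Eckart–Young loss and every GEP, we bound the excess loss linearly in the gradient and the negative curvature. The bound needs no eigengap, and its curvature constant is optimal. Finally, we prove a gap-free bound in the presence of any smooth convex variance penalty. The gradient then enters with exponent $2/3$, and we show that this exponent is optimal.

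## 1 Introduction

Canonical Correlation Analysis (CCA), Partial Least Squares (PLS) and their multiview extensions all ask for the leading solutions of a GEP. Chapman et al. (2024) proposed to find these by minimizing a quartic loss, whose gradient is easy to estimate from mini-batches. Their main result has three parts. The minimizers span a top-$K$ subspace (their Proposition 3.1), every local minimum is global (Proposition 3.2), and under conditions on the spectrum the loss is a strict saddle function (Corollary 3.3).

However, the conditions in the last part are restrictive. They come from Ge et al. (2017), and ask for a positive semidefinite target with $\lambda_K\ge15\lambda_{K+1}$. The target in CCA has trace zero, and successive canonical correlations can be arbitrarily close. Since algorithms only reach approximate stationary points, we would like a guarantee for such points that holds for every spectrum.

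Self-supervised learning (SSL) raises a second question. SSL losses use other functions of the covariance spectrum, and they often penalize or normalize the variance of each component. Variance terms destroy the rotational symmetry behind the Eckart–Young argument, so it is unclear whether the landscape stays benign.

In Section 2 we place these losses in one family. Section 3 contains our contributions. Theorem 3.1 shows that the local minima of any member correspond exactly to those of a function of $2K$ variables on a fixed polyhedral cone. Theorem 3.3 removes the spectral conditions for the Eckart–Young loss. Theorem 3.4 gives a quantitative guarantee with convex variance penalties.

Finally, Section 5 shows by example that the hypotheses on the penalty cannot be dropped, and that the curvature constant and the exponent $2/3$ cannot be improved. All results concern population losses.

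## 2 A unified family of unconstrained objectives

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $a^+=\max(a,0)$. The vector $\operatorname{diag}G$ is the diagonal of $G$, and $\operatorname{Diag}x$ is the diagonal matrix with diagonal $x$. The symbol $\lesssim$ hides absolute constants only.

### 2.1 Background: GEPs and majorization

Let $A,B\in\mathbb R^{D\times D}$ be symmetric with $B\succ0$, and let $K\le D$. The GEP $Au=\lambda Bu$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, which may be repeated or negative. We set $\lambda_{D+1}=0$. A *top-$r$ subspace* is the span of independent eigenvectors for $\lambda_1,\dots,\lambda_r$.

For $U\in\mathbb R^{D\times K}$, let $G=U^\top BU$ have eigenvalues $s_1\ge\dots\ge s_K$ and diagonal $x$. By the Schur–Horn theorem (Horn, 1954), the pairs $(s,x)$ of real positive semidefinite matrices form the polyhedral cone
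$$\mathcal P=\Big\{(s,x):\ s_1\ge\dots\ge s_K\ge0,\ \ \sum_{k\in I}x_k\le\sum_{k\le|I|}s_k\ \text{ for all } I\subseteq[K],\ \ \sum_kx_k=\sum_ks_k\Big\}.$$
Von Neumann's trace inequality gives
$$\operatorname{tr}(U^\top AU)\le\sum_{k\le K}\lambda_ks_k.\tag{1}$$
We call $U$ *aligned* if equality holds.

### 2.2 The objectives

**Definition 2.1.** A penalty $f(G,x)\in(-\infty,\infty]$, defined for symmetric $G$ and $x\in[0,\infty)^K$, is *admissible* if for each $x$ the function $f(\cdot,x)$ is

- invariant under orthogonal conjugation, and
- differentiable at every $G\succeq0$ where it is finite.

Its *loss* and *reduced loss* are
$$\mathcal L_f(U)=-2\operatorname{tr}(U^\top AU)+f(G,\operatorname{diag}G),\qquad \varphi_f(s,x)=f(\operatorname{Diag}s,x)-2\sum_{k\le K}\lambda_ks_k .$$

No regularity in $x$ is required, so hinges and hard constraints on the variances are allowed. Local minima are always understood to have finite loss.

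**Eckart–Young loss:** $f=\|G\|^2$ gives the loss $\mathcal L_{\rm EY}$ of Chapman et al. (2024).

**Variance penalties:** $f=\|G\|^2+\Psi(x)$ gives $\mathcal L_\Psi=\mathcal L_{\rm EY}+\Psi(\operatorname{diag}G)$.

**Approximate stationarity:** put $\|Z\|_B=\|B^{1/2}Z\|$. For $\varepsilon,\theta\ge0$, we call $U$ *$(\varepsilon,\theta)$-stationary* for $\mathcal L$ if
$$|\langle\nabla\mathcal L(U),Z\rangle|\le\varepsilon\|Z\|_B,\qquad \nabla^2\mathcal L(U)[Z,Z]\ge-\theta\|Z\|_B^2\qquad\text{for all }Z.$$
The same bounds in the Frobenius norm imply these, with parameters
$$\big(\varepsilon/\sqrt{\lambda_{\min}(B)},\ \theta/\lambda_{\min}(B)\big).\tag{2}$$

## 3 Landscapes and Certificates

### 3.1 Local minima for general penalties

Our first result describes every local minimum, with no convexity assumption. We prove it in Appendix A.

**Theorem 3.1 (Exact reduction).** *Let $f$ be admissible. Then $U$ is a local minimum of $\mathcal L_f$ if and only if $U$ is aligned and $(s,x)$ is a local minimum of $\varphi_f$ on $\mathcal P$.*

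*Moreover, every point of $\mathcal P$ comes from an aligned $U$, so $\inf\mathcal L_f=\inf_{\mathcal P}\varphi_f$. An aligned matrix of rank $r$ spans a top-$r$ subspace.*

**Corollary 3.2 (No spurious local minima).** *Suppose $f$ is admissible and $(s,x)\mapsto f(\operatorname{Diag}s,x)$ is convex on $\mathcal P$. Then, for every GEP, every local minimum of $\mathcal L_f$ is global. In particular, this holds for $\mathcal L_\Psi$ whenever $\Psi$ is convex.*

*Proof.* The function $\varphi_f$ is convex on the convex set $\mathcal P$, so its local minima are global. ∎

For $\mathcal L_{\rm EY}$ the reduced loss is $\sum_k(s_k^2-2\lambda_ks_k)$, which is minimized at $s_k=\lambda_k^+$. This special case is Propositions 3.1 and 3.2 of Chapman et al. (2024).

### 3.2 Certificates without an eigengap

We next make the absence of spurious minima quantitative. The proofs of the two theorems are in Appendix B.

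**Theorem 3.3 (Eckart–Young loss).** *Let $U$ be $(\varepsilon,\theta)$-stationary for $\mathcal L_{\rm EY}$. Put $w=\|U\|_B$ and $m=\sum_{k\le K}\lambda_k^+$. Then*
$$\mathcal L_{\rm EY}(U)-\min\mathcal L_{\rm EY}\ \le\ \tfrac12\,\theta m+\tfrac12\,\varepsilon\sqrt{4m+w^2}.\tag{3}$$
*Moreover, if $\Gamma:=\lambda_K-\lambda_{K+1}^+>0$ and $\theta\le\Gamma/2$, then some global minimizer $U_*$ satisfies*
$$\|U-U_*\|_B\le4\varepsilon/\Gamma.\tag{4}$$

Bound (3) holds for every spectrum. Bound (4) says that $\mathcal L_{\rm EY}$ is $(\varepsilon,\Gamma/2,4\varepsilon/\Gamma)$-strict saddle in the norm $\|\cdot\|_B$. When $\lambda_K\ge15\lambda_{K+1}$, this recovers the orders $(\varepsilon,\Omega(\lambda_K),O(\varepsilon/\lambda_K))$ used by Chapman et al. (2024). It also covers every ratio above one, and indefinite $A$.

**Theorem 3.4 (Convex variance penalties).** *Let $\Psi$ be convex, and $C^2$ near $x=\operatorname{diag}(U^\top BU)$ with $\nabla^2\Psi(x)\preceq\ell I$. Let $U$ be $(\varepsilon,\theta)$-stationary for $\mathcal L_\Psi$, and put $w=\|U\|_B$. Then*
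$$\mathcal L_\Psi(U)-\inf\mathcal L_\Psi\ \lesssim\ K^3\big(tw^2+t^2+\varepsilon w\big),\qquad t=\theta+(\ell\varepsilon^2)^{1/3}.\tag{5}$$

The right side of (5) involves neither $D$ nor any eigenvalue, and it can be evaluated at $U$. The difficulty is that a convex penalty adds positive curvature, which could hide a saddle. Lemma B.2 rules this out: near a stationary point, the eigendirections of negative curvature of the loss with $\Psi$ linearized barely change the variances.

**Corollary 3.5 (Polynomial-time optimization).** *Let $\Psi$ be convex and $C^3$ on $\mathbb R^K$. Let $b$ bound $\|A\|_{\rm op}$, $\|B\|_{\rm op}$, $\|B^{-1}\|_{\rm op}$ and $\|U_0\|$. Starting from $U_0$, gradient and negative-curvature steps minimize $\mathcal L_\Psi$ to accuracy $\tau\in(0,1]$ in at most $C\tau^{-3}$ steps. The constant $C$ depends only on $K$, $b$ and $\Psi$.*

*Proof.* The penalty $\Psi$ has an affine minorant, and $\|G\|^2\ge(\operatorname{tr}G)^2/K$. So the initial sublevel set lies in a ball whose radius depends only on $K,b,\Psi$. Let $L\ge1$ bound the second and third derivatives of the loss within distance one of this ball.

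Set $\varepsilon=c\tau^{3/2}$ and $\theta=c\tau$ with $c\le1$.

- If the gradient norm exceeds $\varepsilon$, a gradient step of length $\varepsilon/L$ lowers the loss by at least $\varepsilon^2/(2L)$.
- If the Hessian has an eigenvalue below $-\theta$, a suitably signed step of length $\theta/L$ along its eigenvector lowers the loss by at least $\theta^3/(3L^2)$.

After $C\tau^{-3}$ steps at most, neither case applies. For small enough $c=c(K,b,\Psi)$, (2) and (5) then give accuracy $\tau$. ∎

### 3.3 Applications to multiview CCA, PLS and Deep CCA

Given views $X^{(1)},\dots,X^{(I)}$, let $A$ have off-diagonal blocks $\operatorname{Cov}(X^{(i)},X^{(j)})$ and zero diagonal blocks. Let $B$ be block diagonal with blocks $\alpha_iI+(1-\alpha_i)\operatorname{Var}(X^{(i)})$. This is CCA when every $\alpha_i=0$, and PLS when every $\alpha_i=1$. The results above apply whenever $B\succ0$.

**Corollary 3.6 (Deep encoders).** *Suppose each encoder ends in a linear layer. At given network parameters, form $(A,B)$ from the penultimate features, and assume $B\succ0$ and $K\le D$.*

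1. *If $f$ is as in Corollary 3.2 and the parameters are a local minimum, the loss equals $\min_{\mathcal P}\varphi_f$ for this pair.*
2. *If the gradient has norm at most $\varepsilon$ and the Hessian is at least $-\theta I$, then Theorems 3.3 and 3.4 apply to the final layer, for their respective losses, with parameters (2).*

*Proof.* Freeze the earlier layers. Local minimality and both derivative bounds survive this restriction. ∎

### 3.4 Application to SSL

Let two centred views have common covariance $B\succ0$ and symmetrized cross-covariance $A$. With tied weights $Z^{(i)}=U^\top X^{(i)}$,
$$\mathbb E\|Z^{(1)}-Z^{(2)}\|^2=2\operatorname{tr}G-2\operatorname{tr}(U^\top AU).$$
By Corollary 3.2, the loss
$$\mathbb E\|Z^{(1)}-Z^{(2)}\|^2+p(G)+\Psi(\operatorname{diag}G)$$
has no spurious local minima when $p$ is convex, differentiable and orthogonally invariant, and $\Psi$ is convex.

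For $p$ one can take a positive multiple of $\|G-I\|^2$, or of the penalty $-\log\det(G+aI)$, $a>0$, of Ozsoy et al. (2022). For $\Psi$ one can take the hinge $\sum_k(1-\sqrt{x_k})^+$ of Bardes et al. (2022), or the constraint that every variance equals one.

## 4 Related Work

**Strict saddles in matrix factorization:** Jin et al. (2017) and Zhu et al. (2017) give quantitative results when the target has rank exactly $K$. Ge et al. (2017) allow a small tail, and this is the result that Chapman et al. (2024) transfer to GEPs. Valavi et al. (2020) compute the curvature at exact saddles, and Li et al. (2021) study the orthogonality-constrained eigenproblem under an eigengap.

Our proof of Theorem 3.3 borrows two ideas from Zhang (2022). These are to test the Hessian along the least singular direction, and to split a competitor by least squares. Clipping the least-squares coefficients is what keeps (3) uniform near rank deficiency.

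**Penalized and norm-constrained eigensolvers:** Several cases of Corollary 3.2 are known. Trace-penalty minimization (Wen et al., 2016) and its weighted form (Gao et al., 2024) correspond to linear $\Psi$. For prescribed column norms over the complex numbers, Massey et al. (2016, 2018) proved that local minimizers are global. They also treat other unitarily invariant distances, which we do not. Chen et al. (2025) analyse eigensolvers with unit-norm columns. These results concern exact minimizers of particular penalties, and we know of no earlier bound like (5).

**Parametrizations:** The principle that open maps preserve local minima is developed by Levin et al. (2025). Lemma A.1 is a real analogue of the openness of moment maps (Knop, 2002). It is close to the continuity theorem of Chen and Li (2024), who keep the diagonal fixed and also use connected components. Openness alone does not give Theorem 3.1, as Section 5.1 shows. Our rotation arguments go back to Brockett (1991).

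**Self-supervised learning:** Balestriero and LeCun (2022) and Ziyin et al. (2023) analyse linear models after replacing the variance hinge by a rotation-invariant surrogate. Theorem 3.1 needs no such replacement.

## 5 Examples

In each example $B=I$.

### 5.1 The hypotheses on the penalty

First, we let the penalty see one off-diagonal entry. Take $K=D=2$ and $A=\operatorname{Diag}(1,0)$, and minimize $\mathcal L_{\rm EY}+G_{12}$ subject to $x=(1,1)$. Put $a=G_{12}$. By (1), the loss is at least $2a^2-2|a|+a$, with equality for aligned $U$. So an aligned $U$ with $a=1/4$ is a local minimum with value $-1/8$, whereas $a=-3/4$ gives $-9/8$.

Second, we drop differentiability in $G$. Take $A=\operatorname{Diag}(1,-1)$ and
$$f(G,x)=\|G-I\|+\|G-I\|^2+2(x_1-x_2).$$
For $U=OG^{1/2}$ with $O$ orthogonal, the loss is
$$2\langle A-O^\top AO,\,G-I\rangle+\|G-I\|+\|G-I\|^2.$$
This vanishes at $U=I$ and is nonnegative nearby. It equals $\sqrt2-6<0$ when $O$ swaps the coordinates and $G=\operatorname{Diag}(0,2)$.

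**Observations:** Both penalties are convex, and both losses have spurious local minima. So neither condition in Definition 2.1 can be dropped from Corollary 3.2.

### 5.2 The curvature constant

Take $D=2K$ and $0<\Gamma<1$, with
$$A=\begin{pmatrix}I&0\\0&(1-\Gamma)I\end{pmatrix},\qquad U=\sqrt{1-\Gamma}\begin{pmatrix}0\\I\end{pmatrix}.$$
By (7) below, the gradient vanishes and $q(Z)\ge-\Gamma\|Z_1\|^2$, where $Z_1$ is the upper block of $Z$. So $U$ is $(0,4\Gamma)$-stationary.

**Observations:** The excess loss is $K\Gamma(2-\Gamma)$, while (3) gives $2K\Gamma$. Letting $\Gamma\to0$ shows that the coefficient of $\theta m$ is optimal for every $K$. The example also shows that the threshold $\Gamma/2$ for (4) is optimal up to a factor of 8.

### 5.3 The exponent 2/3

Take $K=D=2$ and a small $\delta>0$. Set
$$\Sigma=\operatorname{Diag}(\sqrt3,1),\qquad Y=\operatorname{Diag}(\delta,-\delta),\qquad A=\Sigma^2+Y,\qquad U=\Sigma O.$$
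Here $O$ is the rotation by $\phi=c\sqrt\delta$, and $c$ is a large absolute constant. Then $a:=x_1-x_2=2\cos2\phi$ and $|G_{12}|=\sin2\phi$.

Let $\Psi(x)=2\psi(x_1-x_2)$, where
$$0\le\psi''\le\tfrac14=\psi''(a),\qquad\psi'(a)=\delta,\qquad\psi'\ge\delta/2.$$
Such a $\psi$ exists: take $\psi''$ to be a narrow bump. Then $\nabla^2\Psi\preceq I$ everywhere.

By (7) and (11) below, the gradient is $-4\Sigma(YO-OY)$, which has norm $O(\delta^{3/2})$. With $d=\operatorname{diag}(U^\top Z)$,
$$\nabla^2\mathcal L_\Psi(U)[Z,Z]\ge2\|UZ^\top+ZU^\top\|^2+2(d_1-d_2)^2-8\delta\|Z\|^2.$$

The kernel of $Z\mapsto UZ^\top+ZU^\top$ is spanned by $U\Omega$, where $\Omega$ is the quarter turn. Write $Z=\alpha U\Omega+Z_\perp$ orthogonally. Then $\|Z_\perp\|\lesssim\|UZ^\top+ZU^\top\|$ and $\phi|\alpha|\lesssim|d_1-d_2|+\|Z_\perp\|$. The first two terms of the Hessian bound therefore sum to at least a constant times $\phi^2\|Z\|^2$. For large $c$, the Hessian is positive semidefinite.

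**Observations:** Here $\theta=0$, $\ell=1$, $w=2$ and $\varepsilon\lesssim\delta^{3/2}$. Yet swapping the columns of $U$ lowers the loss by $2\psi(a)-2\psi(-a)\ge2\delta$. So the power $\varepsilon^{2/3}$ in (5) cannot be improved.

## 6 Conclusion

We extended the Eckart–Young characterization, and its freedom from spurious local minima, to all convex admissible penalties. For the Eckart–Young loss, with or without a smooth convex variance penalty, approximate stationarity certifies near-optimality for every GEP.

Two questions remain. We do not know the best dependence on $K$ in (5). We also have not made Theorem 3.1 quantitative for spectral penalties other than $\|G\|^2$.

## A Schur–Horn characterization of local minima

In both appendices we whiten, setting
$$W=B^{1/2}U,\qquad M=B^{-1/2}AB^{-1/2},\qquad S=WW^\top.$$
Then $G=W^\top W$, $\|W\|=\|U\|_B$ and $\operatorname{tr}(U^\top AU)=\langle M,S\rangle$. The eigenvalues of $M$ are the $\lambda_k$. Square brackets denote commutators.

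### A.1 Lifting nearby spectra and variances

**Lemma A.1.** *Let $G\succeq0$ have spectrum and diagonal $(s,x)$, and let $(s^n,x^n)\to(s,x)$ in $\mathcal P$. Then there are symmetric matrices $G^n\to G$ with spectra and diagonals $(s^n,x^n)$.*

*Proof.* Let $I_1,\dots,I_p$ be the connected components of the graph that joins $k\ne l$ when $G_{kl}\ne0$. Choose an orthogonal $Q$, block diagonal for this partition, with $Q^\top GQ=\operatorname{Diag}d$. Define the linear map
$$\pi(s,x)=\Big(s,\ \big(\textstyle\sum_{k\in I_a}x_k\big)_{a\le p}\Big).$$
Then $(s,d)\in\mathcal P$ and $\pi(s,d)=\pi(s,x)$.

We first match the block traces. Hoffman's bound (Hoffman, 1952) gives a constant $C$ such that
$$\operatorname{dist}\big(z,\ \mathcal P\cap\pi^{-1}(b)\big)\le C\|\pi(z)-b\|\qquad\text{for all }z\in\mathcal P,\ b\in\pi(\mathcal P).$$
So there are $d^n\to d$ with $(s^n,d^n)\in\mathcal P$ and $\pi(s^n,d^n)=\pi(s^n,x^n)$.

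By Schur–Horn, some symmetric $N^n$ has spectrum $s^n$ and diagonal $d^n$. Its off-diagonal part has squared norm $\|s^n\|^2-\|d^n\|^2\to0$. Hence $\tilde G^n=QN^nQ^\top$ tends to $G$, and its block traces are the block sums of $x^n$.

We now correct the diagonal within each block $G_a$ of $G$. For skew-symmetric $\Omega$, the map $\Omega\mapsto\operatorname{diag}(e^\Omega G_ae^{-\Omega})$ has derivative $\Omega\mapsto\operatorname{diag}[\Omega,G_a]$ at zero. A vector $y$ is orthogonal to its range exactly when $\operatorname{Diag}y$ commutes with $G_a$. By connectedness, this means that $y$ is constant. The derivative therefore maps onto the vectors with sum zero.

Apply the implicit function theorem, with the block and the target diagonal as parameters. The traces already agree, so for large $n$ there are $\Omega_a^n\to0$ with
$$\operatorname{diag}\big(e^{\Omega_a^n}\tilde G_a^ne^{-\Omega_a^n}\big)=x^n_{I_a}.$$
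Conjugating $\tilde G^n$ by $\bigoplus_ae^{\Omega_a^n}$ gives $G^n$. For the finitely many other $n$, use Schur–Horn. ∎

### A.2 Proof of Theorem 3.1

By (1), $\mathcal L_f(U)\ge\varphi_f(s,x)$, with equality when $U$ is aligned. Given $(s,x)\in\mathcal P$, choose $G=O\operatorname{Diag}(s)O^\top$ with diagonal $x$. Let $v_k$ be orthonormal $\lambda_k$-eigenvectors of $M$. Then
$$W=(v_1,\dots,v_K)\operatorname{Diag}(\sqrt s)\,O^\top\tag{6}$$
is aligned and has data $(s,x)$. So the infima agree. The "if" direction also follows, because $(s,x)$ is continuous in $W$.

Conversely, let $W$ be a local minimum.

**Step 1: alignment.** Left rotations of $W$ preserve $G$, so $S$ locally maximizes $\langle M,\cdot\rangle$ among its orthogonal conjugates. The first-order condition is $[M,S]=0$.

Take a common eigenbasis, with eigenvalues $\mu_i$ for $M$ and $\nu_i$ for $S$. Rotating vectors $i$ and $j$ through an angle $t$ changes $\langle M,S\rangle$ by $-(\mu_i-\mu_j)(\nu_i-\nu_j)\sin^2t$. This cannot be positive, so the basis can be ordered to make both spectra non-increasing. Thus $W$ is aligned and spans a top-$r$ subspace, where $r=\operatorname{rank}W$.

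The same argument applies to any aligned $W$, since its $S$ is a global maximizer.

**Step 2: $M$ is scalar on each eigenspace of $S$ with positive eigenvalue.** Let $H=\frac12\nabla_Gf(G,x)$. By invariance, $H$ commutes with every orthogonal matrix that commutes with $G$. So $H$ acts as a scalar on each eigenspace of $G$.

Let $W'$ be any local minimum with Gram matrix $G$. Moving its nonzero columns on their spheres preserves $x$, so
$$MW'=W'(H+Y')\qquad\text{for some diagonal }Y'.$$
For a zero column this equation holds automatically, because $H$ preserves $\ker G$. The matrix $W'^\top MW'=G(H+Y')$ is symmetric, so $Y'$ commutes with $G$.

Let the columns of $Z$ be an orthonormal basis of an eigenspace of $G$ with eigenvalue $a>0$, and write $HZ=\eta Z$. The compression of $M$ to the corresponding eigenspace of $S$ is $M_0=Z^\top W^\top MWZ/a$. For orthogonal $O$ near the identity, put
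$$W_O=W\big(I+Z(O-I)Z^\top\big).$$
This matrix has the same $G$ and $S$ as $W$, hence the same loss. Being close to $W$, it is also a local minimum. Its multiplier $Y_O$ satisfies
$$O^\top M_0O=\eta I+Z^\top Y_OZ.$$

The $Y_O$ are diagonal and preserve the range of $Z$, so these compressions commute with one another. If $M_0$ had two distinct eigenvalues, a small rotation of the corresponding eigenvectors would give a conjugate that does not commute with $M_0$. Hence $M_0$ is scalar.

**Step 3: lifting a descent sequence.** Suppose that $(s^n,x^n)\to(s,x)$ in $\mathcal P$ with $\varphi_f(s^n,x^n)<\varphi_f(s,x)$. Take $G^n=O_n\operatorname{Diag}(s^n)O_n^\top$ from Lemma A.1. Along a subsequence $O_n\to O$, and then $G=O\operatorname{Diag}(s)O^\top$.

For $k\le r$, the vectors $v_k=WOe_k/\sqrt{s_k}$ are orthonormal $s_k$-eigenvectors of $S$. By Steps 1 and 2, they are $\lambda_k$-eigenvectors of $M$. Complete them with orthonormal eigenvectors in $\ker S$ for $\lambda_{r+1},\dots,\lambda_K$.

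Formula (6), applied with $s^n$ and $O_n$, now gives matrices $W^n\to W$ with losses $\varphi_f(s^n,x^n)$. This contradicts local minimality. ∎

## B Tractable optimization without eigengaps

For a diagonal $K\times K$ matrix $Y$, define
$$F_Y(W)=-2\langle M,S\rangle+\|G\|^2+2\langle Y,G\rangle,\qquad R=M-S,\qquad E=RW-WY.$$
Expanding $F_Y(W+Z)$ gives
$$\nabla F_Y=-4E,\qquad \nabla^2F_Y[Z,Z]=4q(Z),\qquad q(Z)=\tfrac12\|WZ^\top+ZW^\top\|^2-\langle Z,RZ-ZY\rangle.\tag{7}$$
In particular, for unit vectors $v$ and $z$,
$$q(vz^\top)=\|Wz\|^2+(v^\top Wz)^2-v^\top Rv+z^\top Yz.\tag{8}$$
Throughout, $g=\|E\|$, $w=\|W\|$ and $\sigma_k=\sqrt{s_k}$.

### B.1 The Eckart–Young loss

**Lemma B.1 (Clipped splitting).** *Let $W,W'\in\mathbb R^{D\times K}$ with $a=\lambda_{\min}(W^\top W)>0$. Let $\Pi$ project onto the range of $W$, and put $\Delta=W'W'^\top-WW^\top$. Then $W'O=WT+Z$ for some orthogonal $O$ and symmetric $T$ such that, with $X=2ZT-W(I-T^2)$,*
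$$2a\big(\|Z\|^2+\|\Pi Z\|^2\big)\le\|\Delta\|^2,\qquad\|Z\|\le\|W'\|,$$
$$\|X\|^2\le\min\big\{4\|W'\|^2+\|W\|^2,\ 3\|\Delta\|^2/a\big\}.$$

*Proof.* By polar decomposition, choose $O$ so that $W'O=WH+N$ with $H\succeq0$ and $\Pi N=0$. Split $H^2-I=J_+-J_-$ into its positive and negative parts, and put $P=N^\top N$. Decomposing $\Delta$ into blocks with respect to $\Pi$ gives
$$\begin{aligned}
\|\Delta\|^2&=\|W(H^2-I)W^\top\|^2+2\|WHN^\top\|^2+\|P\|^2\\
&\ge a\|WJ_+\|^2+a\|WJ_-\|^2+2a\langle H^2,P\rangle+\|P\|^2\\
&\ge a\|WJ_+\|^2+2a\|N\|^2+\|P-aJ_-\|^2.
\end{aligned}$$
The last line uses $\|WJ_-\|^2\ge a\|J_-\|^2$ and $H^2\succeq I-J_-$.

Obtain $T$ from $H$ by clipping its eigenvalues at one, so that $Z=N+W(H-T)$. Since $(u^2-1)^2\ge4(u-1)^2$ for $u\ge1$, we have $J_+^2\succeq4(H-T)^2$. Hence $\|\Delta\|^2\ge4a\|\Pi Z\|^2+2a\|N\|^2$, which is the first claim. The second follows from $(H-T)^2\preceq H^2$.

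Finally, $X=2NT+2W(H-T)-WJ_-$, and these three terms are mutually orthogonal. So $\|X\|^2\le4\|Z\|^2+\|WJ_-\|^2$. We have $\|WJ_-\|\le\|W\|$, and the middle line of the display gives $\|WJ_-\|^2\le\|\Delta\|^2/a$. Together with the first two claims, these give both bounds on $X$. ∎

*Proof of Theorem 3.3.* Take $Y=0$ and $h=\theta/4$. Then $g\le\varepsilon/4$ and $q(Z)\ge-h\|Z\|^2$.

Let $W_*$ have columns $\sqrt{\lambda_k^+}\,v_k$, with $v_k$ as in (6). It is a global minimizer, and $\|W_*\|^2=m$. Put $S_*=W_*W_*^\top$ and $\Delta=S_*-S$. The excess loss is
$$\mathcal E=\|M-S\|^2-\|M-S_*\|^2=2\langle R,\Delta\rangle-\|\Delta\|^2.$$
Let $\Pi$ project onto the range of $W$. Taking $z$ in (8) to be a bottom eigenvector of $G$ gives
$$R\preceq(s_K+h)I+s_K\Pi.\tag{9}$$

**The gap-free bound.** If $s_K=0$, then $\mathcal E\le2\langle R,S_*\rangle-2\langle E,W\rangle\le2hm+2gw$, which implies (3).

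Otherwise, apply Lemma B.1 with $W'=W_*$. Expanding $\Delta$ gives $\langle R,\Delta\rangle=\langle E,X\rangle+\langle Z,RZ\rangle$. By (9) and the lemma, $2\langle Z,RZ\rangle\le2h\|Z\|^2+\|\Delta\|^2$. Therefore
$$\mathcal E\le2g\|X\|+2h\|Z\|^2.\tag{10}$$
The bounds $\|Z\|^2\le m$ and $\|X\|^2\le4m+w^2$ now give (3).

**The distance bound.** Assume $h\le\Gamma/8$. Choose a unit vector $v$ in the range of $W_*$ that is orthogonal to the first $K-1$ left singular vectors of $W$. By (9),
$$\lambda_K-s_K\le v^\top Rv\le2s_K+h.$$
So $s_K\ge\lambda_K/4$. Using the bounds of Lemma B.1 that involve $\Delta$, (10) becomes
$$\mathcal E\le\varepsilon\sqrt{3/\lambda_K}\,\|\Delta\|+\frac{\Gamma}{2\lambda_K}\|\Delta\|^2.$$

For a lower bound, let $\Pi_*$ project onto the range of $W_*$. Lemma B.1 with the two matrices exchanged gives $2\lambda_K\|(I-\Pi_*)W\|^2\le\|\Delta\|^2$. Also $(M-S_*)S_*=0$ and $M-S_*\preceq\lambda_{K+1}^+(I-\Pi_*)$. Hence
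$$\mathcal E=\|\Delta\|^2-2\langle M-S_*,S\rangle\ge\frac{\Gamma}{\lambda_K}\|\Delta\|^2.$$

The two bounds give $\|\Delta\|^2\le12\lambda_K\varepsilon^2/\Gamma^2$. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O^\top O=I}\|W-W_*O\|^2\le\frac{\|WW^\top-W_*W_*^\top\|^2}{2(\sqrt2-1)\,\lambda_{\min}(W_*^\top W_*)}.$$
Since $6/(\sqrt2-1)<16$, this proves (4). ∎

### B.2 Convex variance penalties

We give the main argument first, and then prove its two supporting lemmas.

*Proof of Theorem 3.4.* Take $Y=\frac12\operatorname{Diag}\nabla\Psi(x)$. By convexity of $\Psi$, the excess of $\mathcal L_\Psi$ at $W$ is at most $F_Y(W)-\inf F_Y$. In whitened coordinates, with $d=\operatorname{diag}(W^\top Z)$,
$$\nabla\mathcal L_\Psi=-4E,\qquad\nabla^2\mathcal L_\Psi[Z,Z]=4q(Z)+4\,d^\top\nabla^2\Psi(x)\,d.\tag{11}$$
Thus $g\le\varepsilon/4$.

Let $h\ge0$ be the least number with $q(Z)\ge-h\|Z\|^2$ for all $Z$. If $h>0$, insert a unit bottom eigenvector of $q$ into (11). Lemma B.2 gives
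$$-\theta\le-4h+9\ell\varepsilon^2/h^2.$$
Hence $h\le\theta/4+(9\ell\varepsilon^2/4)^{1/3}\le2t$. Lemma B.3 now gives (5). ∎

**Lemma B.2 (Negative curvature nearly preserves variances).** *If $Z$ is a unit eigenvector of $q$ with eigenvalue $-h<0$, then $\|\operatorname{diag}(W^\top Z)\|\le6g/h$.*

*Proof.* The self-adjoint operator representing $q$ is
$$\mathcal HX=(WX^\top+XW^\top)W-(RX-XY).$$
Fix a diagonal matrix $J$. Let the symmetric matrix $\Lambda$ solve
$$G\Lambda+\Lambda G+h\Lambda=2J,\tag{12}$$
and put $C=J-\Lambda G$. Then $C+C^\top=h\Lambda$, so
$$(\mathcal H+h)(WC)=hWJ-EC-W[Y,C].$$
The left side is orthogonal to $Z$. Hence
$$h\,|\langle Z,WJ\rangle|\le\|EC\|+\|W[Y,C]\|.\tag{13}$$

Write $N'=[Y,N]$ for any $K\times K$ matrix $N$. Both $J$ and $Y$ are diagonal, so $J'=0$. The product rule for commutators, applied to $C$ and to (12), gives
$$-C'=\Lambda'G+\Lambda G',\qquad G\Lambda'+\Lambda'G+h\Lambda'=-(G'\Lambda+\Lambda G').$$
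The definition of $E$ gives $G'=W^\top E-E^\top W$.

From now on, take entries in singular bases of $W$, and put $n_{ij}=s_i+s_j+h$. Then
$$\Lambda_{ij}=\frac{2J_{ij}}{n_{ij}},\qquad C_{ij}=\frac{s_i-s_j+h}{n_{ij}}J_{ij},\qquad G'_{ij}=\sigma_iE_{ij}-\sigma_jE_{ji}.$$
In particular $\|EC\|\le g\|J\|$. Eliminating $\Lambda'$ gives
$$-(WC')_{ij}=\frac{\sigma_i}{n_{ij}}\Big((s_i+h)(\Lambda G')_{ij}-s_j(G'\Lambda)_{ij}\Big).$$

Expand both products, and use $2\sigma_a\sigma_b\le n_{ab}$ and $s_a+h\le n_{ab}$. This yields
$$|(WC')_{ij}|\le\sum_k\Big(|J_{ik}||E_{kj}|+|J_{ik}||E_{jk}|+2|E_{ik}||J_{kj}|+\tfrac12|E_{ki}||J_{kj}|\Big).$$
The Frobenius norm is submultiplicative, so $\|WC'\|\le\frac92g\|J\|$. By (13), $h|\langle Z,WJ\rangle|\le6g\|J\|$. Taking $J=\operatorname{Diag}\operatorname{diag}(W^\top Z)$ in the original coordinates proves the lemma. ∎

**Lemma B.3 (Linear variance penalties).** *If $h\ge0$ and $q(Z)\ge-h\|Z\|^2$ for all $Z$, then*
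$$F_Y(W)-\inf F_Y\lesssim K^3\omega,\qquad\omega:=hw^2+h^2+gw.$$

*Proof.* We may assume $h>0$, since the case $h=0$ follows by taking a limit. Put $\delta=\sqrt\omega$. Let $y_1\le\dots\le y_K$ be the eigenvalues of $Y$, and put $c_k=\lambda_k-y_k$.

Applying the trace inequality to $M$ and to $-Y$ gives $\inf F_Y\ge-\sum_k(c_k^+)^2$. Also $F_Y(W)=-\sum_ks_k^2-2\langle W,E\rangle$. So it suffices to prove
$$\sum_{k\le K}\big((c_k^+)^2-s_k^2\big)\lesssim K^3\omega.\tag{14}$$

Express $M$ in a full left singular basis of $W$, and $Y$ in the right singular basis. Put $s_{K+1}=0$ and $d_j=s_j-s_{j+1}$.

For $N\in\{M,-Y\}$, split the indices after position $j$. Denote the leading, trailing and off-diagonal blocks by $N_{\le j}$, $N_{>j}$ and $N_{\rm off}$. Define
$$\kappa_j(N)=\|N_{\rm off}\|_{\rm op}+\big(\lambda_{\max}(N_{>j})-\lambda_{\min}(N_{\le j})\big)^+,$$
with $\kappa_j(N)=0$ if a diagonal block is empty. Put $\kappa_j=\kappa_j(M)+\kappa_j(-Y)$.

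**Step 1: $d_j\kappa_j\lesssim\omega$.** The commutators $[M,S]=EW^\top-WE^\top$ and $[Y,G]=W^\top E-E^\top W$ have norm at most $2gw$. Reading off their entries gives $d_j\|N_{\rm off}\|\le2gw$.

Let $u$ be a unit bottom eigenvector of $M_{\le j}$, with eigenvalue $\mu_u$. Let $v$ be a unit top eigenvector of $M_{>j}$, with eigenvalue $\mu_v$. Put $\Omega=uv^\top-vu^\top$. Since $S$ preserves both blocks,
$$\frac{d^2}{dt^2}F_Y(e^{t\Omega}W)\Big|_{t=0}=4(\mu_u-\mu_v)(u^\top Su-v^\top Sv).$$
By (7), the left side equals $4q(\Omega W)-4\langle E,\Omega^2W\rangle$, which is at least $-4\omega$. Since $u^\top Su-v^\top Sv\ge d_j$, we get $d_j(\mu_v-\mu_u)^+\le\omega$. Right rotations give the same bound for $-Y$.

**Step 2: grouping the singular values.** Call $j$ a *cut* if $j=0$ or $d_j\ge\delta$. By Step 1, $\kappa_j\lesssim\delta$ at every cut. Let $r$ be the largest positive cut with $s_r\ge K\delta$, or $r=0$ if there is none. Between cuts, $s$ falls by less than $\delta$ per index. Hence $s_{r+1}\le2K\delta$.

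If $r<K$, take $v$ and $z$ in (8) to be top eigenvectors of $M_{>r}$ and $-Y_{>r}$. Together with Cauchy interlacing, this gives
$$c_k\le v^\top Mv-z^\top Yz\le3s_{r+1}+h\lesssim K\delta\qquad(k>r).\tag{15}$$

**Step 3: $|c_k-s_k|\lesssim K\delta$ for $k\le r$.** Let $i<j\le r$ be consecutive cuts. Put $\mathcal I=\{i+1,\dots,j\}$ and $a=s_j\ge K\delta$. For $k\in\mathcal I$ we have $a\le s_k\le a+K\delta\le2a$.

Write $N_{\mathcal I}$ for the principal block on $\mathcal I$. Interlacing and Weyl's inequality give, for $k\in\mathcal I$,
$$\lambda_{\min}(N_{\mathcal I})-\kappa_i\le\lambda_{\min}(N_{\le j})\le\lambda_k(N)\le\lambda_{\max}(N_{>i})\le\lambda_{\max}(N_{\mathcal I})+\kappa_j.\tag{16}$$

We show that $Y_{\mathcal I}$ is nearly scalar. Let its extreme eigenvalues be $\eta$ and $\eta+\rho$. If $\rho>0$, let $z'$ and $z$ be respective unit eigenvectors, and set
$$\tau=K\delta/a\le1,\qquad C=(1+\tau)zz'^\top-(1-\tau)z'z^\top.$$
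By (7),
$$q(WC)=\tfrac12\|W(C+C^\top)W^\top\|^2-\langle GC,[Y,C]\rangle-\langle WC,EC\rangle.$$

The first term is at most $16\tau^2a^2=16K^2\delta^2$. Both $C$ and $GC$ are supported on $\mathcal I\times\mathcal I$, so
$$\langle GC,[Y,C]\rangle=\rho\big((1+\tau)^2z^\top Gz-(1-\tau)^2z'^\top Gz'\big)\ge\rho(4\tau a-K\delta)=3\rho K\delta.$$
Since $\|C\|_{\rm op}\le2$, we also have $h\|WC\|^2+|\langle WC,EC\rangle|\le4\omega$. The hypothesis on $q$ therefore gives $3\rho K\delta\le16K^2\delta^2+4\delta^2$. So $\rho\le7K\delta$.

Next let $\Sigma=\operatorname{Diag}(\sigma_k)_{k\in\mathcal I}$. The definition of $E$ gives
$$M_{\mathcal I}-\eta I-\Sigma^2=\Sigma(Y_{\mathcal I}-\eta I)\Sigma^{-1}+E_{\mathcal I}\Sigma^{-1}.$$
The right side has operator norm at most $\sqrt2\rho+g/\sqrt a$, and $g/\sqrt a\le gw/a\le\delta$. So the eigenvalues of $Y_{\mathcal I}$ are within $O(K\delta)$ of $\eta$, and those of $M_{\mathcal I}$ are within $O(K\delta)$ of $\eta+a$. Now (16) proves the claim of this step.

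**Step 4: summation.** Put $e_k=M_{kk}-Y_{kk}-s_k$, so that $\sigma_ke_k=E_{kk}$. Weyl's inequality gives $\lambda_k(N)\le\lambda_k(N_{\le j})+\kappa_j(N)$ for $k\le j$. Hence
$$\sum_{k\le j}(c_k-s_k)\le\sum_{k\le j}e_k+j\kappa_j.$$
Multiply by $d_j$, sum over $j\le r$, and use Step 1:
$$\sum_{k\le r}(c_k-s_k)(s_k-s_{r+1})\le\sum_{k\le r}\sigma_k|E_{kk}|+\sum_{j\le r}jd_j\kappa_j\lesssim K^2\omega.\tag{17}$$

For $k\le r$,
$$(c_k^+)^2-s_k^2\le(c_k-s_k)^2+2s_{r+1}(c_k-s_k)+2(c_k-s_k)(s_k-s_{r+1}).$$
By Steps 2 and 3, the first two terms are $O(K^2\omega)$ for each $k$. The sum of the last terms is bounded by (17). For $k>r$, (15) gives $(c_k^+)^2\lesssim K^2\omega$. Adding these bounds proves (14). ∎
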